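# ON THE WAYS OF ADDING CONVEX FUNCTIONS: DIVISIBLE ADDITIONS AND DEFORMATIONS OF THE LEVEL SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Consider the nonnegative, coercive, lower-semicontinuous convex functions on $\mathbb R^n$, $n\ge2$, which vanish at the origin. An addition is a continuous associative operation on this class which has the indicator of the origin as neutral element, and depends neither on the linear coordinates nor on the unit of value. We prove that the additions for which every function has the form $g*g$ make up exactly a two-parameter family. Its corners are the level sum, the inf-convolution, and two further operations of Rockafellar. In contrast with the case of symmetric convex sets, divisibility is not automatic. Optimal stopping produces an infinite-dimensional family of other additions, all of which commute with translations and agree with the level sum on indicator functions and on norms. We also show that the level sum is the only addition for which Minkowski's polynomiality theorem holds.*

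**Keywords:** Level sum, inf-convolution, associativity, linear covariance, optimal stopping.

## 1. INTRODUCTION

Let $X=\mathbb R^n$ with $n\ge2$. Denote by $\Gamma$ the class of lower-semicontinuous convex functions $f:X\to[0,+\infty]$ which satisfy $f(0)=0$ and have bounded level sets $\{f\le t\}$. Two members of $\Gamma$ can be combined through their inf-convolution or through their level sum,

$$[f\Box g](x)=\inf_{v\in X}\{f(x-v)+g(v)\},\qquad [f\Delta g](x)=\inf_{v\in X}\{f(x-v)\vee g(v)\}.$$

Seeger and Volle [16] present these operations as two of many possible concepts of convolution, and develop for the second a calculus parallel to that of the first. We ask here which other concepts exist.

Write $\Psi_K$ for the indicator function of a set $K$. Write $f_k\to f$ if $\{f_k\le t\}\to\{f\le t\}$ in the Hausdorff metric for each $t>0$; on $\Gamma$ this is epi-convergence. An operation $*:\Gamma\times\Gamma\to\Gamma$ will be called an *addition* if:

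* **(A1)** it is associative, and $\Psi_{\{0\}}$ is a two-sided neutral element;
* **(A2)** $(f\circ T)*(g\circ T)=(f*g)\circ T$ for all $T\in GL(n)$, and $(cf)*(cg)=c(f*g)$ for all $c>0$;
* **(A3)** $f_k\to f$ and $g_k\to g$ imply $f_k*g_k\to f*g$.

We assume neither commutativity, nor monotonicity, nor any formula for $f*g$. An addition is *divisible* if every $f\in\Gamma$ equals $g*g$ for some $g\in\Gamma$. It *commutes with translations* if

$$f(\cdot+a)*g(\cdot+b)=(f*g)(\cdot+a+b)\quad\text{whenever } f(a)=g(b)=0 .$$

Let $(f\lambda)(x)=\lambda f(x/\lambda)$, and let $\|\cdot\|_p$ be the $\ell_p$ norm. For $p,q\in[1,\infty]$, we denote by $f\oplus_{p,q}g$ the lower-semicontinuous hull of

$$x\mapsto\inf\Big\{\big\|\big((f\lambda_1)(x-v),(g\lambda_2)(v)\big)\big\|_p:\ v\in X,\ \lambda_1,\lambda_2>0,\ \|(\lambda_1,\lambda_2)\|_q\le1\Big\}.\tag{1.1}$$

Several members of this family are in current use.

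*Example 1.1* (on sharing a cost): Since $f\lambda\ge f$ for $\lambda\le1$, one has

$$[f\oplus_{p,\infty}g](x)=\inf_{v\in X}\|(f(x-v),g(v))\|_p.\tag{1.2}$$

The choice $p=1$ minimizes the total cost of two producers and gives $\Box$. The choice $p=\infty$ minimizes the larger cost and gives $\Delta$. Intermediate cases are studied by Seeger [15] and Volle [17].

*Example 1.2* (on partial additions): The function $f\oplus_{1,1}g$ is the closed convex hull of $f\wedge g$. Up to closure, $\oplus_{\infty,1}$ is the last operation in Rockafellar [14, Theorem 5.8]. It is also the addition induced by polarity in [1]. Thus the four corners of the family occur among the partial additions of [14, Section 5].

*Example 1.3* (on log-concave functions): If $1/q+1/q'=1$, the Fenchel conjugate of $f\oplus_{1,q}g$ is $\|(f^*,g^*)\|_{q'}$. In terms of $e^{-f}$ and $e^{-g}$, this is the $L_{q'}$ Asplund sum of Fang, Xing and Ye [6].

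Our first main result, Theorem 3.1, says that **the divisible additions are exactly the operations $\oplus_{p,q}$**. Those which commute with translations are the operations (1.2), which run from the inf-convolution to the level sum.

Our second main result, Theorem 4.1, says that **the additions which are not divisible include an infinite-dimensional family**. Each Lévy process $\xi$ without negative jumps and with $\mathbb Ee^{\xi_1}<1$ gives an addition, from which the distribution of $\xi$ can be recovered. These additions are commutative, commute with translations, and come arbitrarily close to $\Delta$. None of them is obtained by mixing the pairs $(f(x-v),g(v))$ in the sense of [16]. We do not claim that the two theorems together list all additions.

The closest earlier result is due to Gardner, Hug and Weil [9]. Apart from three trivial cases, a continuous, associative, $GL(n)$-covariant operation on origin-symmetric compact convex sets is one of Firey's $L_p$ sums [7], all of which are divisible. Milman and Rotem [12] characterize additions of sets by their homotheties and by polynomiality of volume. For functions, Gardner and Kiderlen [10] classify pointwise operations and give a characterization of the Asplund sum. Artstein-Avidan and Milman [2] determine the order isomorphisms of the nonnegative convex functions vanishing at $0$, and the resulting four linear structures are compared in [8]. We know of no earlier classification for functions under axioms such as (A1)–(A3).

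## 2. GENERAL PROPERTIES OF ADDITIONS

### 2.1. Additions interpreted through level sets

Let $V$ be the cone of concave functions $\varphi:\,]0,\infty[\,\to[0,\infty[$, with pointwise order and pointwise convergence. We often denote such a function by its expression in $t$. Each $\varphi\in V$ is continuous and nondecreasing, and $\varphi(t)/t$ is nonincreasing. Moreover,

$$\varphi(t)=\min\{a+bt:(a,b)\in\operatorname{Maj}\varphi\},\tag{2.1}$$

where $\operatorname{Maj}\varphi$ is the set of $(a,b)\in\mathbb R_+^2$ such that $\varphi\le a+bt$ everywhere.

The *profile* of $f\in\Gamma$ in the direction $y\in X$ is

$$h_f^y(t)=\max\{\langle y,x\rangle:f(x)\le t\}.$$

It belongs to $V$ and is sublinear in $y$. Conversely, a family $(h^y)$ in $V$ which is sublinear in $y$ amounts to a family of compact convex sets $K(t)\ni0$ such that

$$(1-\lambda)K(t)+\lambda K(t')\subset K((1-\lambda)t+\lambda t')\quad\text{for }0\le\lambda\le1.\tag{2.2}$$

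These sets increase continuously with $t$. They are therefore the level sets of a unique $f\in\Gamma$, namely $f(x)=\inf\{t>0:x\in K(t)\}$. Convergence in $\Gamma$ is pointwise convergence of all profiles.

An operation $\star$ on $V$ will be called a *law* if:

* **(L1)** it is associative, and $0$ is a two-sided neutral element;
* **(L2)** $(\varphi,\psi)\mapsto\varphi\star\psi$ is positively homogeneous, subadditive and order preserving on $V^2$;
* **(L3)** $\varphi(c\,\cdot)\star\psi(c\,\cdot)=(\varphi\star\psi)(c\,\cdot)$ for all $c>0$;
* **(L4)** it is sequentially continuous on $V^2$.

The next proof adapts the projection method of [9].

**PROPOSITION 2.1:** *Additions and laws correspond bijectively through the formula*

$$h_{f*g}^y=h_f^y\star h_g^y.\tag{2.3}$$

*Proof:* Given a law, (L2) makes the right-hand side of (2.3) sublinear in $y$. It therefore defines $f*g\in\Gamma$, and (A1)–(A3) follow from (L1), (L3) and (L4).

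Conversely, let $*$ be an addition. For a linear map $T:X\to X$, let $Tf\in\Gamma$ have level sets $T\{f\le t\}$. By (A2), one has $T(f*g)=Tf*Tg$ for invertible $T$. By density and (A3), this holds for every $T$.

For $u\in V^4$, consider the two functions with level sets $[-u_2(t),u_1(t)]e_1$ and $[-u_4(t),u_3(t)]e_1$. Let $F(u)$ be the profile of their $*$-sum in the direction $e_1$. The map $F:V^4\to V$ is continuous and positively homogeneous. Taking $Tx=\langle y,x\rangle e_1$ gives, for all $f,g\in\Gamma$,

$$h^y_{f*g}=F(\Phi(y)),\qquad\text{where }\Phi(y)=(h_f^y,h_f^{-y},h_g^y,h_g^{-y}).$$

In particular,

$$F(\Phi(e_1+e_2))\le F(\Phi(e_1))+F(\Phi(e_2)).\tag{2.4}$$

Let $u,u'\in V^4$, and put $I(t)=[-u_2(t),u_1(t)]$ and $I'(t)=[-u'_2(t),u'_1(t)]$. We apply (2.4) to two choices of $f$, with level sets in the plane spanned by $e_1,e_2$. Each time, $g$ is built in the same way from the last two coordinates of $u$ and $u'$.

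First take the level sets $I(t)\times I'(t)$. Then (2.4) reads $F(u+u')\le F(u)+F(u')$.

Next suppose $u\le u'\le2u$, and take the level sets

$$\{(x_1,x_2)\in I'(t)\times I'(t):x_1+x_2\in2I(t)\}.$$

They satisfy (2.2). They contain $(x,0)$ and $(0,x)$ for $x\in I'(t)$, and $(x,x)$ for $x\in I(t)$. Hence $\Phi(e_1)=\Phi(e_2)=u'$ and $\Phi(e_1+e_2)=2u$, so that $F(u)\le F(u')$. For arbitrary $u\le u'$, apply this to consecutive terms of the sequence $(1-2^{-k})u+2^{-k}u'$, $k\ge0$, and pass to the limit. Thus $F$ preserves order.

By (A1), $F(0,u_2,0,0)=F(0,0,0,u_4)=0$. Monotonicity and subadditivity now give $F(u)=F(u_1,0,u_3,0)=:u_1\star u_3$. This proves (2.3) and (L2). The other properties, and uniqueness, follow from (A1)–(A3) applied to functions with level sets $[0,\varphi(t)]e_1$. ■

From (L1) and (L2) one gets

$$\varphi\vee\psi\le\varphi\star\psi\le\varphi+\psi.\tag{2.5}$$

The law of $\Delta$ is $\varphi+\psi$. Hence every addition is order preserving, and the level sum is the smallest addition.

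The following lemma halves the work of checking (L4).

**LEMMA 2.1:** *If an operation $\star$ on $V$ satisfies* (L2)*, and if $\varphi_k\to\varphi$ and $\psi_k\to\psi$, then $\limsup\varphi_k\star\psi_k\le\varphi\star\psi$.*

*Proof:* Fix $\varepsilon>0$. For large $k$ one has $\varphi_k\le\varphi+\varepsilon(1+t)$. Indeed, the convergence is uniform on each interval $[\delta,1/\delta]$. Outside it, take $\delta$ small and use $\varphi_k(t)\le\varphi_k(\delta)$ or $\varphi_k(t)\le\delta t\,\varphi_k(1/\delta)$. The same holds for $\psi_k$. Therefore $\varphi_k\star\psi_k\le\varphi\star\psi+\varepsilon[(1+t)\star(1+t)]$. ■

### 2.2. The exponent of an addition

**PROPOSITION 2.2:** *For every law there is a continuous convex function $\kappa:[0,1]\to[0,1]$ such that*

$$(at^\theta)\star(bt^\theta)=\|(a,b)\|_{1/\kappa(\theta)}\,t^\theta\quad\text{for all }a,b\ge0,\ \theta\in[0,1].\tag{2.6}$$

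*Proof:* By (L2) and (L3), the left-hand side equals $N(a,b)t^\theta$, where $N$ is associative, continuous, homogeneous and nondecreasing, with neutral element $0$. We use Bohnenblust's argument [5]. Let $c_k$ be the $N$-product of $k$ copies of $1$. The sequence $(c_k)$ is nondecreasing, $c_k\le k$, and $c_{kl}=c_kc_l$. Comparing powers of $k$ with powers of $2$ gives $c_k=k^\kappa$ for some $\kappa\in[0,1]$.

Hence $N(k^\kappa,l^\kappa)=(k+l)^\kappa$. If $\kappa>0$, homogeneity and continuity yield (2.6). If $\kappa=0$, then $N(1,1)=1$, and monotonicity yields $N(a,b)=a\vee b$.

Continuity of $\kappa$ follows from (L4). For $\theta=(1-\lambda)\theta_0+\lambda\theta_1$ and $c>0$, one has

$$t^\theta\le(1-\lambda)c^{-\lambda}t^{\theta_0}+\lambda c^{1-\lambda}t^{\theta_1}.$$

Apply the monotone sublinear functional $\varphi\mapsto(\varphi\star\varphi)(1)$, and choose $c=2^{\kappa(\theta_0)-\kappa(\theta_1)}$. This gives $\kappa(\theta)\le(1-\lambda)\kappa(\theta_0)+\lambda\kappa(\theta_1)$. ■

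We call $\kappa$ the *exponent* of the law, or of the addition. Its *type* is the pair $(p,q)$ defined by

$$\kappa_0:=\kappa(0)=1-1/q,\qquad\kappa_1:=\kappa(1)=1-1/p.$$

A law is *balanced* if $\kappa(1/2)$ equals $\bar\kappa:=(\kappa_0+\kappa_1)/2$.

These numbers are read off from three sums. If $|\cdot|$ is the Euclidean norm, $B$ its unit ball, and $Q=|\cdot|^2$, then

$$\Psi_B*\Psi_B=\Psi_{2^{\kappa_0}B},\qquad|\cdot|*|\cdot|=2^{-\kappa_1}|\cdot|,\qquad Q*Q=4^{-\kappa(1/2)}Q.\tag{2.7}$$

### 2.3. The operations $\oplus_{p,q}$

**PROPOSITION 2.3:** *The operation $\oplus_{p,q}$ is a divisible addition of type $(p,q)$, and its law is balanced.*

*Proof:* For $\varphi\in V$, the function $\bar\varphi(\lambda,t)=\lambda\varphi(t/\lambda)$ is concave, positively homogeneous and nondecreasing in each variable. Define $\varphi\star\psi$ by

$$\overline{\varphi\star\psi}\,(\lambda,t)=\sup\{\bar\varphi(\lambda_1,t_1)+\bar\psi(\lambda_2,t_2):\|(\lambda_1,\lambda_2)\|_q\le\lambda,\ \|(t_1,t_2)\|_p\le t\},$$

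all variables being positive. The right-hand side is finite, concave and positively homogeneous, so $\varphi\star\psi\in V$.

Both bracketings of a triple product give the analogous supremum with three terms. The rest of (L1)–(L3) is immediate. Lower semicontinuity in $(\varphi,\psi)$ holds because we take a supremum of continuous functionals, and Lemma 2.1 completes (L4).

Let $G$ be the convex function (1.1). The function $y\mapsto(h_f^y\star h_g^y)(t)$ is the support function of the union of the sets $\{f\lambda_1\le t_1\}+\{g\lambda_2\le t_2\}$, taken over the parameters allowed for $\lambda=1$. This union lies between $\{G<t\}$ and $\{G\le t\}$. Its closure is therefore $\{\operatorname{cl}G\le t\}$, by [14, Theorem 7.6]. Hence $\star$ is the law of $\oplus_{p,q}$.

By concavity and symmetry, $(\varphi\star\varphi)(t)=2\bar\varphi(2^{-1/q},2^{-1/p}t)$. Equivalently,

$$[f\oplus_{p,q}f](x)=2^{1/p-1/q}f(2^{1/q-1}x).$$

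This proves divisibility and gives $\kappa(\theta)=1-(1-\theta)/q-\theta/p$. ■

## 3. CLASSIFICATION OF THE DIVISIBLE ADDITIONS

### 3.1. Affine functions and multiples

Fix a law $\star$. For $\lambda>0$ and $\varphi\in V$, put

$$(\lambda\cdot\varphi)(t)=\lambda^{\kappa_0}\varphi(\lambda^{\kappa_1-\kappa_0}t).$$

This is an action of the multiplicative group $]0,\infty[$ by linear, order preserving maps. It satisfies $\lambda\cdot(a+bt)=\lambda^{\kappa_0}a+\lambda^{\kappa_1}bt$ and $\lambda\cdot\sqrt t=\lambda^{\bar\kappa}\sqrt t$. We write $m(t)=1\wedge t$.

**LEMMA 3.1:** *For all $a,b,a',b'\ge0$,*

$$(a+bt)\star(a'+b't)=\|(a,a')\|_{1/\kappa_0}+\|(b,b')\|_{1/\kappa_1}\,t .$$

*Proof:* Write the right-hand side as $a''+b''t$. Subadditivity and (2.6) give the inequality $\le$. By monotonicity, the left-hand side majorizes both $a''$ and $b''t$. Each of its affine majorants therefore majorizes $a''+b''t$, and (2.1) concludes the proof. ■

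**LEMMA 3.2:** *If $m=\varphi\star\varphi$ for some $\varphi\in V$, then $\star$ is balanced.*

*Proof:* By (2.5), $\varphi\le m$. So $a=\sup\varphi$ and $b=\sup\varphi(t)/t$ are finite. As $k\to\infty$, one has $\varphi(kt)\to a$ and $k\varphi(t/k)\to bt$. Rescaling the identity $m=\varphi\star\varphi$ in these two ways and using (L4), we obtain $2^{\kappa_0}a=2^{\kappa_1}b=1$. Consequently,

$$\varphi(t)\le a\wedge bt\le\sqrt{abt}=2^{-\bar\kappa}\sqrt t .$$

It follows that $1=m(1)\le2^{\kappa(1/2)-\bar\kappa}$. The reverse inequality holds because $\kappa$ is convex. ■

**LEMMA 3.3:** *If $\star$ is balanced, then*

$$(\lambda\cdot\varphi)\star(\mu\cdot\varphi)\ge(\lambda+\mu)\cdot\varphi\quad\text{for all }\varphi\in V,\ \lambda,\mu>0.\tag{3.1}$$

*Proof:* Replacing $\varphi$ by $(\lambda+\mu)\cdot\varphi$, we may assume $\lambda+\mu=1$. By (L3), it is enough to compare the values at $t=1$.

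The functional $G(\varphi)=[(\lambda\cdot\varphi)\star(\mu\cdot\varphi)](1)$ is monotone and sublinear. For $L=(1+t)/2$, Lemma 3.1 gives $G(L)=1$. Since the law is balanced, $G(\sqrt t)=1$ as well.

Fix $c>1$. One has $L\le cm$ on a neighbourhood of $t=1$. Outside this neighbourhood, $L-\sqrt t\ge\varepsilon L$ for some $\varepsilon\in\,]0,1[$. Hence

$$\sqrt t\le(1-\varepsilon)L+\varepsilon cm\quad\text{everywhere}.$$

Applying $G$ yields $cG(m)\ge1$, and so $G(m)\ge1$. Finally, $\varphi\ge\varphi(1)m$ implies $G(\varphi)\ge\varphi(1)$. ■

### 3.2. A comparison principle

We now have information on pairs of affine functions and on pairs of multiples of one function. Associativity carries it to all pairs.

**PROPOSITION 3.1:** *Let $\star$ be a balanced law, and let $\star'$ be any law of the same type. Then $\varphi\star'\psi\le\varphi\star\psi$ for all $\varphi,\psi\in V$.*

*Proof:* Suppose first that $\kappa_0=\kappa_1=0$. By Lemma 3.1, every affine majorant of $\varphi\vee\psi$ majorizes both products. By (2.5), both products are then the least concave majorant of $\varphi\vee\psi$.

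The involution $\varphi\mapsto t\varphi(1/t)$, which expresses the gauge transform of [2] on profiles, is linear and order preserving. It turns a law with exponent $\kappa(\theta)$ into a law with exponent $\kappa(1-\theta)$. In the remaining cases we may therefore assume $\kappa_1>0$.

Let $V_+$ consist of the $\varphi\in V$ such that $\varphi\ge\varepsilon(1+t)$ for some $\varepsilon>0$. We construct functionals $\chi_\sigma:V\to[0,\infty]$, $\sigma>0$, with three properties:

1. $\varphi\le\psi$ if and only if $\chi_\sigma(\varphi)\le\chi_\sigma(\psi)$ for all $\sigma$;
2. $\chi_\sigma(\lambda\cdot\varphi)=\lambda\chi_\sigma(\varphi)$, and $\chi_\sigma$ is subadditive for both laws;
3. $\chi_\sigma(\varphi\star\psi)=\chi_\sigma(\varphi)+\chi_\sigma(\psi)$ for $\varphi,\psi\in V_+$.

They imply the assertion on $V_+$, and hence on $V$ by (L4).

*First case: $\kappa_0>0$.* For $z=(\alpha,\beta)\in\mathbb R^2_+$, put $L_z=\alpha^{\kappa_0}+\beta^{\kappa_1}t$. Then $\lambda\cdot L_z=L_{\lambda z}$, and both laws send $(L_z,L_{z'})$ to $L_{z+z'}$. Define

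$$P(\varphi)=\{z\in\mathbb R_+^2:\varphi\le L_z\},\qquad\chi_\sigma(\varphi)=\min_{(\alpha,\beta)\in P(\varphi)}(\alpha+\sigma\beta).$$

Property 2 is clear. The set $P(\varphi)$ is nonempty, closed, convex, and stable under addition of $\mathbb R^2_+$. Separation and (2.1) therefore give property 1.

Fix $\sigma$ and write $\chi=\chi_\sigma$. Call $z$ *optimal* for $\varphi$ if it attains the above minimum. For $\varphi\in V_+$, such a point is positive, meaning that both of its coordinates are positive. Call a pair $(\varphi,\psi)$ *tight* if the equality in property 3 holds. For a tight pair, the sum of two optimal points is optimal for $\varphi\star\psi$. We establish two rules for functions in $V_+$.

*Rule A: if $z$ is optimal for $\varphi$ and $\mu z$ is optimal for $\psi$, then $(\varphi,\psi)$ is tight.*

A positive point $z=(\alpha,\beta)\in P(\varphi)$ is optimal exactly when $(\alpha^{\kappa_0},\beta^{\kappa_1})$ minimizes the convex function $J(a,b)=a^{1/\kappa_0}+\sigma b^{1/\kappa_1}$ over the convex set $\operatorname{Maj}\varphi$. Let $t_z>0$ be the value of $\partial_bJ/\partial_aJ$ at that point. By the first-order condition and (2.1), optimality is equivalent to $\varphi(t_z)=L_z(t_z)$.

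Since $t_z$ does not depend on $\varphi$, a point which is optimal for two functions is optimal for their minimum. Thus $z$ is optimal for $\omega=\varphi\wedge(\mu^{-1}\cdot\psi)$. By (3.1),

$$\varphi\star\psi\ge\omega\star(\mu\cdot\omega)\ge(1+\mu)\cdot\omega .$$

Hence $\chi(\varphi\star\psi)\ge(1+\mu)\chi(\omega)=\chi(\varphi)+\chi(\psi)$.

*Rule B: if $(\psi,\omega)$ and $(\varphi,\psi\star\omega)$ are tight, then so is $(\varphi,\psi)$.*

Indeed, associativity gives

$$\chi(\varphi)+\chi(\psi)+\chi(\omega)=\chi(\varphi\star\psi\star\omega)\le\chi(\varphi\star\psi)+\chi(\omega).$$

Now let $z$ be optimal for $\varphi\in V_+$, and let $w$ be a positive point. Choose a positive $w'$ such that $w+w'$ is a multiple of $z$. The pair $(L_w,L_{w'})$ is tight, and $(\varphi,L_{w+w'})$ is tight by Rule A. By Rule B, *every pair $(\varphi,L_w)$ is tight*.

Finally, let $z'$ be optimal for $\psi\in V_+$. Choose a positive $w$ such that $z'+w$ is a multiple of $z$. We have just shown that $(\psi,L_w)$ is tight, so $z'+w$ is optimal for $\psi\star L_w$. By Rule A, $(\varphi,\psi\star L_w)$ is tight. By Rule B, so is $(\varphi,\psi)$.

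*Second case: $\kappa_0=0$.* Define

$$\chi_\sigma(\varphi)=\inf\{\beta\ge0:\varphi\le\sigma+\beta^{\kappa_1}t\}.$$

Properties 1 and 2 follow from (2.1) and Lemma 3.1. Put $\beta=\chi_\sigma(\varphi)$ and $\beta'=\chi_\sigma(\psi)$. If one of these numbers is $0$ or $\infty$, property 3 follows from (2.5) and subadditivity.

Otherwise, regard $\sigma$ as a constant function, so that $\chi_\sigma(\sigma)=0$. The functions $\beta^{-1}\cdot(\sigma\star\varphi)$ and $\beta'^{-1}\cdot(\psi\star\sigma)$ both majorize $\sigma$, and $\chi_\sigma$ takes the value $1$ on each. Given $c\in\,]0,1[$, each of them therefore exceeds $\sigma+c^{\kappa_1}t$ somewhere. By concavity and monotonicity, both majorize

$$\omega=\sigma+c^{\kappa_1}(t\wedge t_0)$$

when $t_0>0$ is small. Since $\chi_\sigma(\omega)=c$, subadditivity and (3.1) give

$$\chi_\sigma(\varphi\star\psi)\ge\chi_\sigma(\sigma\star\varphi\star\psi\star\sigma)\ge\chi_\sigma\big((\beta\cdot\omega)\star(\beta'\cdot\omega)\big)\ge(\beta+\beta')c .$$

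Letting $c\to1$ proves property 3. ■

### 3.3. The classification and its consequences

Let $\rho\in\Gamma$ be the *ramp*, defined by $\rho(se_1)=s$ for $0\le s\le1$ and $\rho=+\infty$ elsewhere.

**THEOREM 3.1:** *Let $*$ be an addition, and let $(p,q)$ be its type. Then*

$$f*g\ge f\oplus_{p,q}g\quad\text{for all }f,g\in\Gamma.$$

*Moreover, the following conditions are equivalent:*

*(a) $*$ is divisible;*

*(b) $\rho=g*g$ for some $g\in\Gamma$;*

*(c) $Q*Q=2^{1/p+1/q-2}\,Q$;*

*(d) $*$ is the operation $\oplus_{p,q}$.*

*Proof:* The inequality follows from Propositions 2.3 and 3.1. Clearly (a) implies (b). By (2.7), condition (c) says that the law of $*$ is balanced. Since $h_\rho^{e_1}=m$, Lemma 3.2 shows that (b) implies (c). Under (c), Proposition 3.1 applies in both directions and gives (d). Finally, (d) implies (a) by Proposition 2.3. ■

The first corollary determines which additions are convolutions in the sense of [16].

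**COROLLARY 3.1:** *For an addition $*$, the following conditions are equivalent:*

*(a) $*$ is given by (1.2) for some $p\in[1,\infty]$;*

*(b) $*$ is divisible and commutes with translations;*

*(c) the value $(f*g)(x)$ depends only on the set $\{(f(x-v),g(v)):v\in X\}$.*

*Proof:* Condition (a) implies the other two. Under (b), take $f=g=\Psi_{[0,e_1]}$, $a=e_1$ and $b=0$ in the translation identity. The profiles in the direction $e_1$ give $1=2^{\kappa_0}-1$. Hence $q=\infty$, and Theorem 3.1 gives (a).

Assume (c). For $\theta\in\,]0,1]$, let $f_{i,\theta}$ equal $|s|^{1/\theta}$ at $se_i$, and $+\infty$ off the line $\mathbb Re_i$. Its profiles are $|y_i|t^\theta$. By (2.6) and the duality of $\ell_p$ norms,

$$[f_{1,\theta}*f_{2,\theta}](e_1+e_2)=2^{(1-\kappa(\theta))/\theta}.$$

The corresponding set of pairs consists of $(1,1)$ and all points of $[0,\infty]^2$ having an infinite coordinate. It does not depend on $\theta$. Hence $\kappa(\theta)=1-\theta/p$ on $]0,1]$, and at $0$ by continuity. The law is balanced and $q=\infty$, which gives (a). ■

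Minkowski's theorem on the polynomiality of volume extends to functions under the level sum. This is due to Milman and Rotem [11]; see also [4]. The second corollary supplies a converse. We write $f^{*k}$ for the sum of $k$ copies of $f$, with $f^{*0}=\Psi_{\{0\}}$.

**COROLLARY 3.2:** *For an addition $*$, the following conditions are equivalent:*

*(a) $*$ is the level sum;*

*(b) for all $f_1,\dots,f_n\in\Gamma$, the integral $\int_X\exp[-(f_1^{*k_1}*\dots*f_n^{*k_n})]$ is a polynomial in the integers $k_1,\dots,k_n\ge0$;*

*(c) $Q*Q=Q/4$.*

*Proof:* One has $\int e^{-f}=\int_0^\infty e^{-t}\operatorname{vol}\{f\le t\}\,dt$, and the diameters of the level sets grow at most linearly. Thus (a) implies (b) by Minkowski's theorem.

Assume (b). Take $f_i=f_{i,1/2}$ and $k_2=\dots=k_n=1$. By (2.6), passing from $k_1=1$ to $k_1=k\ge1$ stretches all level sets by the factor $k^{\kappa(1/2)}$ along $e_1$. So the integral equals $ck^{\kappa(1/2)}$ with $c>0$, whereas it vanishes for $k_1=0$. Polynomiality forces $\kappa(1/2)=1$, which is (c).

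Under (c), the convex function $\kappa\le1$ is identically $1$. Theorem 3.1 then gives (a). ■

## 4. DEFORMATION OF THE LEVEL SUM VIA OPTIMAL STOPPING

### 4.1. The construction

Let $W$ be a standard Brownian motion. Let $\xi$ be an independent Lévy process which is *admissible*, in the sense that it has no negative jumps and $\gamma:=-\log\mathbb Ee^{\xi_1}>0$. A deterministic negative drift is allowed. With $r$ denoting time, put

$$A_r=\exp(\sqrt2\,W_r-r),\qquad C_r=\exp\xi_r .$$

Let $\mathcal T$ be the set of bounded stopping times of the usual augmented filtration of $(W,\xi)$. Then $\mathbb EA_\tau=1$ and $\mathbb EC_\tau\le1$ for $\tau\in\mathcal T$. As $r\to\infty$, one has $A_r\to0$ almost surely and $\mathbb EC_r=e^{-\gamma r}\to0$.

For $\varphi,\psi\in V$, $t>0$ and $s\ge0$, define

$$U_\varphi(t,s)=\sup_{\tau\in\mathcal T}\mathbb E[\varphi(tA_\tau)-sC_\tau],\tag{4.1}$$

$$(\varphi\star\psi)(t)=\inf_{s\ge0}\{s+U_\varphi(t,s)+U_\psi(t,s)\}.\tag{4.2}$$

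Formula (4.2) is the Lagrangian dual of maximizing $\mathbb E\varphi(tA_\tau)+\mathbb E\psi(tA_{\tau'})$ under the joint budget $\mathbb EC_\tau+\mathbb EC_{\tau'}\le1$. So each profile is read at a random level, whereas the level sum reads both at the level $t$.

Decoupling an averaged constraint by a common price is Whittle's device for bandit problems [18]. The supermartingale arguments below are classical in optimal stopping; see [13]. The new point is that (4.2) is associative.

For a starting point $z=(t,s)$, we write $Z_r=(tA_r,sC_r)$.

**LEMMA 4.1:** *Let $\varphi\in V$.*

*(a) One has $\varphi(0+)\vee(\varphi(t)-s)\le U_\varphi(t,s)\le\varphi(t)$.*

*(b) $U_\varphi$ is continuous, nondecreasing in $t$, and convex and nonincreasing in $s$. The function $s+U_\varphi(t,s)$ is nondecreasing in $s$.*

*(c) $U_\varphi(Z_r)$ is a nonnegative right-continuous supermartingale.*

*Proof:* The lower bounds in (a) come from large constant times and from $\tau=0$. The upper bound is Jensen's inequality.

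Let $J_\tau(t,s)$ be the expectation in (4.1). It is affine in $s$, with slope in $[-1,0]$. For $t\le t'$, one has

$$0\le J_\tau(t',s)-J_\tau(t,s)\le(t'/t-1)\varphi(t).$$

The functions $J_\tau$ are therefore locally Lipschitz, uniformly in $\tau$. This gives (b).

For (c), fix $r$, $\varepsilon>0$ and a compact set $K$ of states. Split $K$ into finitely many Borel sets $K_j$, with times $\tau_j\in\mathcal T$ such that $J_{\tau_j}\ge U_\varphi-\varepsilon$ on $K_j$. Consider the following rule. Wait until time $r$. If $Z_r\in K_j$, apply $\tau_j$ to the increments of $(W,\xi)$ after $r$. If $Z_r\notin K$, stop at time $r+R$. This rule shows that

$$U_\varphi(z)\ge\mathbb E[U_\varphi(Z_r);Z_r\in K]-\varepsilon-s\,\mathbb EC_{r+R}.$$

Let $R\to\infty$ and $\varepsilon\to0$, and let $K$ exhaust the state space. We get $U_\varphi(z)\ge\mathbb EU_\varphi(Z_r)$. The Markov property now gives (c). ■

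**LEMMA 4.2:** *Formula (4.2) defines a commutative operation on $V$, with neutral element $0$, which satisfies* (L2)–(L4)*.*

*Proof:* Put $w=\varphi\star\psi$ and $U=U_\varphi+U_\psi$. The function $w$ is nondecreasing, and $0\le w\le\varphi+\psi$. The infimum in (4.2) is attained, and every minimizer satisfies $s\le w(t)$.

Let $0<t_1<t<t_2$, let $s$ be a minimizer at $t$, and let $\tau$ be the exit time of $tA$ from $]t_1,t_2[$. By optional sampling,

$$w(t)=s+U(t,s)\ge\mathbb E[sC_{\tau\wedge R}+U(Z_{\tau\wedge R})]\ge\mathbb E\,w(tA_{\tau\wedge R}).$$

Fatou's lemma gives $w(t)\ge\mathbb E\,w(tA_\tau)$. The variable $tA_\tau$ has values in $\{t_1,t_2\}$ and mean $t$. Hence $w$ is concave, and $w\in V$.

Commutativity and (L3) are immediate. By Lemma 4.1(a), $U_0=0$ and $\varphi\star0=\varphi$. The quantity $U_\varphi(t,s)$ is monotone in $\varphi$ and jointly sublinear in $(\varphi,s)$, which gives (L2).

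Let $\varphi_k\to\varphi$ and $\psi_k\to\psi$. At a fixed $t$, the minimizers $s_k$ are bounded. Along any subsequence with $s_k\to s$, Fatou's lemma gives $\liminf U_{\varphi_k}(t,s_k)\ge U_\varphi(t,s)$, and likewise for $\psi$. Hence $\liminf\varphi_k\star\psi_k\ge\varphi\star\psi$. Lemma 2.1 completes (L4). ■

### 4.2. The transform of a sum

The map $\varphi\mapsto U_\varphi$ plays the part that the Fenchel conjugate plays for the inf-convolution. The next result shows that it is additive beyond the optimal price.

**PROPOSITION 4.1:** *If $\varphi,\psi\in V$ are bounded, then*

$$s+U_{\varphi\star\psi}(t,s)=\min_{s'\ge s}\{s'+U_\varphi(t,s')+U_\psi(t,s')\}.\tag{4.3}$$

*Proof:* Keep the notation $w$ and $U$, and put

$$D(t,s)=s+U(t,s)-w(t),\qquad D^+(t,s)=\min_{s'\ge s}D(t,s').$$

We must prove that $s+U_w=w+D^+$.

The function $D(t,\cdot)$ is convex and nonnegative. Its zeros form a nonempty closed subset of $[0,M]$, where $M=\sup\varphi+\sup\psi$. Thus $D^+(t,\cdot)$ vanishes up to the last zero, and equals $D(t,\cdot)$ afterwards. In particular, $D^+$ is nondecreasing in $s$. It is continuous, because $D^+(t,s)=\min_{0\le v\le M}D(t,s+v)$.

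Since $w(t)-s\le U(t,s)$, Lemma 4.1(c) gives $U_w\le U$. As $s+U_w$ is nondecreasing in $s$, the inequality $\le$ in (4.3) follows. Where $D^+=0$, the reverse inequality is Lemma 4.1(a). It remains to prove $U_w(z)\ge U(z)$ at a point $z$ with $D^+(z)>0$.

Let $G_\varphi(t,s)=s+U_\varphi(t,s)-\varphi(t)\ge0$ be the loss incurred by stopping at once. We claim that

$$G_\varphi\ge D^+\quad\text{everywhere}.\tag{4.4}$$

Indeed, if $D^+(t,s)>0$, there is $s_0<s$ with $D(t,s_0)=0$. Then

$$D(t,s)=G_\varphi(t,s)-G_\varphi(t,s_0)+U_\psi(t,s)-U_\psi(t,s_0)\le G_\varphi(t,s).$$

Take $0<\varepsilon<D^+(z)$ and $R>0$, and define

$$\sigma=R\wedge\inf\{r:D^+(Z_r)<\varepsilon\}.$$

For any $\tau\in\mathcal T$, optional sampling and (4.4) give

$$\begin{aligned}\mathbb E[\varphi(tA_\tau)-sC_\tau]&=\mathbb EU_\varphi(Z_\tau)-\mathbb EG_\varphi(Z_\tau)\\&\le\mathbb EU_\varphi(Z_{\tau\wedge\sigma})-\varepsilon\,\mathbb P(\tau<\sigma)\\&\le U_\varphi(z)-\varepsilon\,\mathbb P(\tau<\sigma).\end{aligned}$$

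Along a maximizing sequence $(\tau_k)$, it follows that $\mathbb P(\tau_k<\sigma)\to0$ and $\mathbb EU_\varphi(Z_{\tau_k\wedge\sigma})\to U_\varphi(z)$. Since $U_\varphi$ is bounded, $\mathbb EU_\varphi(Z_\sigma)=U_\varphi(z)$. The same argument applies to $\psi$, with the same time $\sigma$. Hence $\mathbb EU(Z_\sigma)=U(z)$.

The process $A$ is continuous and $C$ jumps only upwards. The right-continuous process $D^+(Z_r)$ therefore has no downward jumps. On the event $\{\sigma<R\}$ this forces $D^+(Z_\sigma)=\varepsilon$, and so $D(Z_\sigma)=\varepsilon$. Using $\sigma$ as a stopping rule for $w$, we obtain

$$U_w(z)\ge\mathbb E[U(Z_\sigma)-D(Z_\sigma)]\ge U(z)-\varepsilon-\mathbb ED(Z_R).$$

By Lemma 4.1(a),

$$0\le D(Z_R)\le sC_R+(\varphi+\psi)(tA_R)-(\varphi+\psi)(0+).$$

The expectation of the right-hand side tends to $0$ as $R\to\infty$. Letting $\varepsilon\to0$ finishes the proof. ■

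**COROLLARY 4.1:** *The operation (4.2) is a law.*

*Proof:* Only associativity remains. Let $\varphi,\psi,\omega\in V$ be bounded. By (4.3), and because $U_\omega$ is nonincreasing in $s$,

$$\begin{aligned}[(\varphi\star\psi)\star\omega](t)&=\inf_{0\le s\le s'}\{s'+U_\varphi(t,s')+U_\psi(t,s')+U_\omega(t,s)\}\\&=\inf_{s'\ge0}\{s'+U_\varphi(t,s')+U_\psi(t,s')+U_\omega(t,s')\}.\end{aligned}$$

The last expression is symmetric in the three functions. Together with commutativity, this proves associativity for bounded functions. The general case follows from (L4), applied to the truncations $\varphi\wedge k$, $\psi\wedge k$, $\omega\wedge k$. ■

### 4.3. Recovering the process from the addition

Put $\Lambda(b)=\log\mathbb Ee^{-b\xi_1}$. Since $\xi$ has no negative jumps, $\Lambda$ is finite, continuous and convex on $[0,\infty[$; see [3, Chapter VII]. Jensen's inequality gives $\Lambda(b)\ge\gamma b$.

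**PROPOSITION 4.2:** *The exponent of the law (4.2) satisfies $\kappa(0)=\kappa(1)=1$. For $0<\theta<1$ one has $\kappa(\theta)=1/(1+b)$, where $b$ is the unique positive solution of*

$$\Lambda(b)=a(1-a),\qquad a=\theta(1+b).\tag{4.5}$$

*Proof:* For $\varphi=1$ and for $\varphi=t$, large constant stopping times give $U_\varphi(t,s)=\varphi(t)$. So $\varphi\star\varphi=2\varphi$ in both cases.

Let $\varphi=t^\theta$ with $0<\theta<1$. The function $b\mapsto\Lambda(b)-a(1-a)$ is convex, is negative at $0$, and tends to $+\infty$. It therefore has exactly one positive zero $b$.

Put $Y=C/A^\theta$. Since $\mathbb EA_r^a=e^{-a(1-a)r}$, equation (4.5) says that

$$N_r=A_r^aC_r^{-b}=A_r^\theta Y_r^{-b}$$

is a martingale. The function $(1-y)y^b$, $y>0$, attains its maximum $c=s_*^b/(1+b)$ at $s_*=b/(1+b)$. Hence, for $s>0$,

$$A_r^\theta-sC_r=A_r^\theta(1-sY_r)\le cs^{-b}N_r,$$

with equality when $sY_r=s_*$. This gives $U_\varphi(1,s)\le cs^{-b}$.

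Let $s>s_*$, and let $\tau$ be the first time at which $sY\le s_*$. Since $Y$ has no downward jumps, $sY_\tau=s_*$ on $\{\tau<\infty\}$. On $\{\tau>R\}$ one has $N_R\le(s/s_*)^bA_R^\theta$, and $\mathbb EA_R^\theta\to0$. From $\mathbb EN_{\tau\wedge R}=1$ we deduce that $\mathbb E[N_\tau;\tau\le R]\to1$. The payoff of $\tau\wedge R$ is at least

$$cs^{-b}\,\mathbb E[N_\tau;\tau\le R]-s\,\mathbb EC_R.$$

Therefore $U_\varphi(1,s)=cs^{-b}$ for all $s>s_*$.

The convex function $s+2U_\varphi(1,s)$ thus has zero derivative at $s=2^{1/(1+b)}s_*$. Its value there is $2^{1/(1+b)}$, and this number is $2^{\kappa(\theta)}$. ■

**THEOREM 4.1:** *For each admissible Lévy process $\xi$, formulas (2.3), (4.1) and (4.2) define a commutative addition $*_\xi$ on $\Gamma$ with the following properties.*

*(a) It commutes with translations.*

*(b) It agrees with the level sum on pairs of indicator functions and on pairs of norms.*

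*(c) It is not divisible, and $(f*_\xi g)(x)$ is not determined by the set $\{(f(x-v),g(v)):v\in X\}$.*

*(d) If $*_\xi=*_\eta$ for an admissible $\eta$, then $\xi$ and $\eta$ have the same distribution.*

*(e) If $\xi^k_r=\xi_{kr}$, then $f*_{\xi^k}g\to f\Delta g$ as $k\to\infty$, for all $f,g\in\Gamma$.*

*Proof:* Corollary 4.1 and Proposition 2.1 show that $*_\xi$ is an addition. A translation adds a constant to each profile, and $U_{\varphi+c}=U_\varphi+c$. This gives (a).

Assertion (b) follows from (2.6) and $\kappa(0)=\kappa(1)=1$. Since $\kappa(1/2)<1$, the law is not balanced. Thus (c) follows from Theorem 3.1 and Corollary 3.1.

For (d), note that $b(\theta)=1/\kappa(\theta)-1$ is continuous on $[0,1]$, vanishes at the endpoints, and is positive between them. Its range is a nontrivial interval. By (4.5), the exponent determines $\Lambda$ on this interval. A Laplace transform which is finite on a nontrivial interval determines the underlying distribution. So the addition determines the distribution of $\xi_1$, and hence that of $\xi$.

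For (e), stop at the constant time $r_k=(\log2)/(k\gamma)$, at which $\mathbb E\exp\xi^k_{r_k}=1/2$. The law $\star_k$ associated with $\xi^k$ then satisfies

$$\mathbb E[(\varphi+\psi)(tA_{r_k})]\le(\varphi\star_k\psi)(t)\le(\varphi+\psi)(t).$$

Since $r_k\to0$, Fatou's lemma gives $\varphi\star_k\psi\to\varphi+\psi$. ■

By (d), the drift, the Gaussian coefficient and the whole Lévy measure of $\xi$ are parameters of the addition, restricted only by admissibility.

*Example 4.1* (a deterministic cost): Take $\xi_r=-r/2$, so that $\Lambda(b)=b/2$. Solving (4.5) gives

$$\kappa(\theta)=\tfrac12-\theta+\sqrt{(\tfrac12-\theta)^2+2\theta^2}.$$

The resulting addition is Minkowski addition on sets and the level sum on norms. On the square of the Euclidean norm, however,

$$Q\Delta Q=2^{-2}Q,\qquad Q*_\xi Q=2^{-\sqrt2}\,Q,\qquad Q\Box Q=2^{-1}Q .$$
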